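# Representing Nondominated Faces of Linear Programs with Many Objectives: A log log p Threshold in the Chebyshev Metric under Gap-ETH

Claude

*Autonomous unpublished manuscript*

Abstract- **We study how evenly the nondominated set of an MOLP can be represented when the number $p$ of objectives is part of the input and the running time must be polynomial in the input and the number of points returned. Distances are Chebyshev distances. If the nondominated faces are known, or if all intersection points of the revised normal boundary intersection method are nondominated, we achieve a ratio of $O(\log\log p)$ between coverage error and uniformity level. In these cases the coverage error of a given representation can be measured within the same factor. For arbitrary MOLPs we achieve the same ratio with feasible points that are weakly nondominated up to the coverage tolerance. Our main result is that the order $\log\log p$ is optimal for both tasks under the gap exponential time hypothesis (Gap-ETH), even for a single nondominated face. For methods that build a representation from convex subproblems in objective space, the lower bound is unconditional.**

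## 1 Introduction

A multiobjective linear programme (MOLP) usually has infinitely many nondominated points, and a decision maker can inspect only a few. These few should be well separated, and every nondominated point should be close to one of them.

Shao and Ehrgott [20] compute such points by shooting parallel rays from a lattice of reference points. Two observations in their paper motivate ours. They expect good results only for a moderate number of objectives, since their quality bound deteriorates like $\sqrt p$. And already for three objectives, most rays in their experiments miss the feasible set. With many objectives the lattice can be exponentially large even when a small representation exists.

We therefore ask which quality can be guaranteed if the work must be polynomial in the size of the problem and of the representation. In the Chebyshev metric, for the problem classes of Definition 3 and under Gap-ETH, the answer is a ratio of coverage error to uniformity level of order exactly $\log\log p$. We also determine the trade-off with time. With a polynomial of sufficiently large degree $a$, the best ratio for large $p$ has order
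$$\frac{\log\log p}{\log a}.$$
The same threshold governs the measurement of the coverage error.

Sections 2 and 3 define the problems, review earlier methods, and show that exactly nondominated output requires some restriction on the MOLP. In Section 4 we replace the lattice by adaptively chosen reference points, using an idea of Indyk [14]. Section 5 contains the main contribution, the matching lower bounds (Theorems 11 and 14).

## 2 Discrete Representations of Sets

Throughout, $\|\cdot\|$ is the Chebyshev norm, $B$ is its unit ball, $e=(1,\dots,1)$, and logarithms have base 2. We use the quality measures of Sayin [18].

**Definition 1.** Let $Z$ be compact and $R$ finite, both nonempty. The coverage error of $R$ is
$$\epsilon(R,Z)=\max_{z\in Z}\min_{r\in R}\|z-r\|.$$
$R$ is $\delta$-uniform if any two of its points have distance at least $\delta$. It is a representation of $Z$ if $R\subset Z$.

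Uniformity controls Sayin's third measure, cardinality. If $R\subset Z$ is $\delta$-uniform and $\epsilon(R',Z)<\delta/2$, then no two points of $R$ share a nearest point in $R'$, so
$$|R|\le |R'|. \tag{1}$$

## 3 Existing Methods

### 3.1 Preliminaries

Consider the MOLP $\min\{Cx:x\in X\}$ with $p\ge2$ objectives. The data are rational, and $X$ is a nonempty polytope given by linear inequalities. Let $Y=CX$. The nondominated set $Y_N$ consists of the $y\in Y$ such that no other $y'\in Y$ satisfies $y'\le y$. It is connected, and it is the union of finitely many faces $\arg\min\{\langle\lambda,y\rangle:y\in Y\}$ with $\lambda>0$, see [13].

**Definition 2.** For a ratio $c\ge1$, which may depend on $p$, we consider two problems.

- Rep($c$): given an MOLP and $\delta>0$, find a $\delta$-uniform $R\subset Y_N$ with $\epsilon(R,Y_N)\le c\delta$.
- Cov($c$): given an MOLP and a representation $R$ of $Y_N$, find a number between $\epsilon(R,Y_N)$ and $c\,\epsilon(R,Y_N)$.

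We write $s$ for the encoding length of the input. An algorithm is *output-polynomial* if its running time is polynomial in $s+|R|$.

### 3.2 Survey of Existing Methods

Sayin [18, 19] assumes that the efficient faces are known. She measures the coverage error, and adds worst covered points, by means of mixed integer programmes. The global shooting method [5] and the normal boundary intersection (NBI) method [9] need no knowledge of the faces. Shao and Ehrgott [20, 21] combine these two methods. In [20] they state a Euclidean ratio of $\sqrt p/2$ for problems whose maximal nondominated faces have dimension $p-1$. None of these methods comes with an output-polynomial bound for variable $p$.

Output-sensitive complexity in multiobjective optimization is studied in [6] for exact enumeration. The approximation schemes of [17] have fixed $p$ and concern dominance rather than distance.

For general convex bodies and norms, Alon, Lee, Shraibman and Vempala [2] and Dadush [8] construct nets from lattices, in time $2^{O(p)}$ times the size of an optimal net. Our results determine, for the Chebyshev norm, the loss in radius needed to make the time polynomial in $p$ and the size of the net.

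The factor $\log\log p$ is known from Indyk's data structure for Chebyshev nearest neighbours [14]. Andoni, Croitoru and Pătraşcu [3] proved it optimal for decision trees, using a distribution with doubly exponential tails. Such tails also appear in our examples. However, their instances are finite point sets, and their bound does not apply to general algorithms. We need a *convex* set with a small net, and for Theorem 14 it must be given by an explicit linear programme.

### 3.3 The Revised NBI Method

For $y\in Y$, let $r(y)$ be the lowest point of $Y$ on the line $y+\mathbb Re$. The revised NBI method places a lattice in a hyperplane with normal $e$. It computes this intersection point for each line through a lattice point that meets $Y$, and discards the dominated ones.

**Definition 3.** An MOLP has *known faces* if the input includes positive weight vectors whose optimal faces have union $Y_N$. It is *unobstructed* if $r(y)\in Y_N$ for all $y\in Y$.

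An unobstructed MOLP may have very many faces, and none of them needs to be known.

### 3.4 The Limitation of Exact Methods

A standard type of reduction shows that some such assumption is necessary.

**Proposition 4.** *Unless P = NP, Rep($2^p$) has no output-polynomial algorithm for arbitrary MOLPs.*

*Proof.* Take a formula with $n$ variables and three literals per clause. Use variables $z\in[-1,1]^n$, give the literals the values $\pm z_i$, and require the values in each clause to sum to at least $-1$. Add variables $u_i,w\in[0,1]$ with $u_i\ge\pm z_i$ and $w\ge2(\sum_iu_i-n)+1$. The objectives are $(z,-z,Hw)$ with $H=7\cdot2^p$. Each feasible $z$ gives exactly one nondominated point, whose last coordinate is
$$H\max\{0,\,2(\|z\|_1-n)+1\}.$$

If this is positive, then all $|z_i|>1/2$, and the signs of $z$ satisfy the formula. So for an unsatisfiable formula $Y_N$ has diameter at most 2, and for $\delta=3$ the output is one point. For a satisfiable formula the last coordinate takes the values $0$ and $H$, so one point does not suffice. Running the algorithm for the time allowed for one point decides satisfiability. ∎

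## 4 Adaptive NBI Method

We add one point at a time. The region at distance at least $\delta$ from the current points is not convex. We replace it by a small family of boxes, each of which can be searched by linear programming.

**Search Boxes.** A box is a product of closed, possibly unbounded, intervals. The case distinction in the following proof is Indyk's [14]. We adapt it so that all resulting regions are convex.

**Lemma 5.** *Let $R\subset\mathbb Q^d$ be finite and nonempty, let $\delta>0$ be rational, and let $a\ge2$ be an integer. Put $k=\lceil\log\log(4d)/\log a\rceil$. There is a family of at most $4d|R|^a$ boxes such that*

1. *every point of every box has distance at least $\delta$ from $R$;*
2. *every point at distance more than $(4k+1)\delta$ from $R$ lies in a box.*

*Every finite bound of a box has the form $r_i+j\delta$ with $r\in R$ and an integer $|j|\le2k+1$. The family can be computed in time polynomial in $a$, $|R|^a$ and the encoding length.*

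*Proof.* Scale so that $\delta=1$. We recursively process pairs $(Q,S)$, where $Q$ is a box, $S\subset R$, and all points of $R\setminus S$ have distance at least 1 from $Q$. We start with $(\mathbb R^d,R)$. If $S=\emptyset$, we output $Q$.

Otherwise let $m_i$ be a median among the $i$th coordinates of $S$. For each of the $2d$ functions $g(y)=\pm(y_i-m_i)$, let $\alpha_j(g)$ be the fraction of points $r\in S$ with $g(r)>2j$. Then $\alpha_0(g)\le1/2$.

*Case 1: $\alpha_{j+1}(g)>\alpha_j(g)^a$ for some $g$ and $0\le j<k$.* We process
$$(Q\cap\{g\ge2j+1\},\ S\cap\{g>2j\})\quad\text{and}\quad(Q\cap\{g\le2j+1\},\ S\cap\{g\le2j+2\}).$$
The two boxes cover $Q$. The two subsets $S_1,S_2$ are nonempty and proper. Since $\alpha_j^a+(1-\alpha_{j+1})^a<1$, they satisfy $|S_1|^a+|S_2|^a\le|S|^a$.

*Case 2: otherwise.* Then $\alpha_k(g)\le2^{-a^k}\le1/(4d)$ for every $g$. Hence some $r\in S$ has $\|r-m\|\le2k$, and all of $m+(2k+1)B$ is within $4k+1$ of $R$. We process the $2d$ pairs
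$$(Q\cap\{g\ge2k+1\},\ S\cap\{g>2k\}),$$
whose boxes cover the rest of $Q$. Their subsets $S_g$ satisfy $\sum_g|S_g|^a\le|S|^a/2$.

Both cases preserve the condition on pairs, so properties 1 and 2 hold. By induction on $|S|$, a call with $S\neq\emptyset$ leads to at most $2|S|^a-1$ calls with a nonempty set, including itself. Each call has at most $2d$ children, which gives the bound on the number of boxes. ∎

**Known Faces.** With known faces, the boxes can be searched directly.

**Theorem 6.** *Let $Z\subset\mathbb R^d$ be a finite union of nonempty polytopes, each given as the linear image of a polytope described by rational inequalities. Let $a,k$ be as in Lemma 5. In time $(s+|R|)^{O(a)}$ one can*

*(a) find a $\delta$-uniform $R\subset Z$ with $\epsilon(R,Z)\le(4k+1)\delta$;*

*(b) estimate $\epsilon(R,Z)$ within a factor $8k+2$ for a given representation $R$.*

*In particular, this solves Rep($4k+1$) and Cov($8k+2$) for MOLPs with known faces.*

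*Proof.* (a) Start with one point of $Z$. Compute the boxes for the current set $R$, and test by linear programming whether a box meets one of the polytopes. If so, add a point of the intersection and repeat. Property 1 keeps $R$ $\delta$-uniform, so the process stops. Property 2 then gives the coverage bound.

To bound encoding lengths, always take basic solutions. The constraint rows come from a fixed matrix of size polynomial in $s$, and earlier points enter only through the right-hand sides. By Cramer's rule, each round multiplies a common denominator of all coordinates by an integer with polynomially many bits. The points are bounded, so their lengths are polynomial in $s+|R|$.

(b) Compute the largest diameter $w$ of the polytopes by linear programming. If $w=0$, evaluate $\epsilon=\epsilon(R,Z)$ directly. Otherwise $|R|$ cubes of radius $\epsilon$ cover a segment of length $w$, so $\epsilon\ge w/(2|R|)$.

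Start with $\delta=\operatorname{diam}Z$ and halve $\delta$ until a box meets $Z$. By property 2 this takes polynomially many steps. At that moment $\epsilon\ge\delta$. The preceding test, or the initial value, gives $\epsilon\le(8k+2)\delta$. Return $(8k+2)\delta$. ∎

**Unknown Faces.** Now consider an arbitrary MOLP, and let $P=Y+\mathbb R^p_{\ge}$. For $y\in Y$ define
$$\Delta(y)=\max\{t:y-te\in P\},\qquad u(y)=y-\Delta(y)e\in\partial P.$$
Thus $\Delta(y)$ is the largest amount by which all objectives can be improved simultaneously. It vanishes exactly when $y$ is weakly nondominated. The point $r(y)$ lies on the segment from $u(y)$ to $y$.

Let $Ty=(y_i-y_j)_{i,j}\in\mathbb R^{p^2}$. The kernel of $T$ is $\mathbb Re$, so $Ty$ identifies the reference point of the line through $y$. The difference of two points $u,u'\in\partial P$ is neither strictly positive nor strictly negative. Therefore
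$$\|u-u'\|\le\|Tu-Tu'\|\le2\|u-u'\|. \tag{2}$$
The second inequality holds for all $u,u'\in\mathbb R^p$.

Take $a,k$ from Lemma 5 with $d=p^2$, and put $c=4k+1$ and $\rho=2\delta$. The method is as follows.

1. Let $y^1$ minimize $\langle e,y\rangle$ over $Y$.
2. Given $y^1,\dots,y^N$, compute the boxes for $\{Ty^1,\dots,Ty^N\}$ with spacing $\rho$.
3. For each box $Q$ and each $j\le N$, test the linear system
$$y\in Y,\qquad Ty\in Q,\qquad\|y-u(y^j)\|\le(c+1)\rho. \tag{3}$$
4. If some system has a solution, call it $y^{N+1}$ and go to step 2. Otherwise return $R=\{r(y^1),\dots,r(y^N)\}$.

Every reference point chosen in this way produces an intersection point.

### 4.1 Analysis of the Representative Points

**Theorem 7.** *For every MOLP the method runs in time $(s+|R|)^{O(a)}$. It returns a $\delta$-uniform set $R\subset Y$ with*
$$\epsilon(R,Y_N)\le(16k+6)\delta,\qquad\Delta(r)\le(8k+4)\delta\quad\text{for all }r\in R.$$
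*For unobstructed MOLPs it solves Rep($8k+2$), and Cov($16k+4$) can be solved within the same time bound.*

*Proof.* Write $u^j=u(y^j)$ and $r^j=r(y^j)$. The points $Tr^j=Tu^j=Ty^j$ are $\rho$-uniform, so $R$ is $\delta$-uniform by the second inequality in (2). Termination and the time bound follow as in Theorem 6.

A solution of (3) has $\Delta(y)\le(c+1)\rho$. Otherwise $u(y)<u^j$, and $u^j$ would be an interior point of $P$. Since also $\Delta(y^1)=0$, we have
$$\|r^j-u^j\|=\Delta(r^j)\le(c+1)\rho\quad\text{for all }j. \tag{4}$$

At termination, let $G$ be the set of points of $Y_N$ within $c\rho$ of some $u^j$. It is closed and contains $y^1$. Let $y\in Y_N$ be within $\rho$ of $G$. All systems (3) are infeasible, so $Ty$ lies in no box. Hence $\|Ty-Tu^j\|\le c\rho$ for some $j$, and $y\in G$ by (2). Thus $G$ is also open in $Y_N$. As $Y_N$ is connected, $G=Y_N$. With (4), the coverage error is at most $(2c+1)\rho$.

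If the MOLP is unobstructed, then $r^j\in Y_N$ and $r^j=u^j$, so the error is at most $c\rho$. Moreover $TY=TY_N$. By (2), for every representation $R$ the number $\epsilon(TR,TY)$ lies between $\epsilon(R,Y_N)$ and $2\epsilon(R,Y_N)$. Apply Theorem 6(b) to the polytope $TY$. ∎

For $a=2$, Theorems 6 and 7 give ratio $O(\log\log p)$ in output-polynomial time. For fixed $k$ they give ratio $O(k)$ with an exponent $O((\log p)^{1/k})$.

There is also a consequence for the Euclidean metric. We use Kochol's approximation of the ball [15].

**Corollary 8.** *For MOLPs with known faces, the Euclidean version of Rep($c$) has an output-polynomial algorithm with $c=O(\sqrt{p/\log p}\,\log\log p)=o(\sqrt p)$.*

*Proof.* Let $h=\lceil\log p\rceil$, and split the coordinates into $g=\lceil p/h\rceil$ blocks of size at most $h$. Let the rows of $T'$ be all integer vectors of Euclidean length at most $2\sqrt h$ supported in one block. Their $\ell_1$-norms are at most $4h$, so there are $g2^{O(h)}=p^{O(1)}$ rows.

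For a unit vector $v$ in a block, rounding $\sqrt h\,v$ gives a row whose inner product with $v$ is at least $\sqrt h/2$. Hence
$$\frac{\sqrt h}{2\sqrt g}\|y\|_2\le\|T'y\|\le2\sqrt h\,\|y\|_2.$$
Apply Theorem 6(a) to $T'Y_N$ with $a=2$ and spacing $2\lceil\sqrt h\rceil\delta$. ∎

In the oracle model, a factor of order $\sqrt{p/\log p}$ is unavoidable already for estimating Euclidean diameters [7].

## 5 Lower Bounds

Call an MOLP *flat* if $Y$ is a $(p-1)$-dimensional polytope in the hyperplane
$$y_1+\dots+y_{p-1}+(p-1)y_p=0.$$
Then $Y_N=Y$ is a single known face, and the MOLP is unobstructed. Lower bounds for flat MOLPs therefore apply to all three Chebyshev settings of Section 4, and under the dimension assumption of [20].

The map $z\mapsto(z,-\frac1d\sum_iz_i)$ is an isometry from $\mathbb R^d$ onto this hyperplane, with $p=d+1$. We use it to identify flat MOLPs with full-dimensional polytopes in $\mathbb R^d$.

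### 5.1 A Polytope with a Small Representation

Fix positive integers $M,L,\ell$. We use $M$ trees with levels $1,\dots,L$. In each tree, the nodes $v$ of level $t$ are the binary strings of length $|v|=\ell2^t$. Write $v\preceq w$ if $v$ is a prefix of $w$ in the same tree. The nodes of level $L$ are the leaves. They index the coordinates of $\mathbb R^d$, where $d=M2^{\ell2^L}$.

For a vector $f$ indexed by the nodes, define
$$(\Phi f)_w=\sum_{v\preceq w}f_v\quad(w\text{ a leaf}),\qquad\operatorname{cost}(f)=\sum_v|v|f_v.$$
For $K>0$ let
$$Z_K=\{\Phi f:f\ge0,\ \operatorname{cost}(f)\le K\}.$$
This polytope is full-dimensional, because it contains $0$ and a positive multiple of each unit vector. Let $R_K$ be the subset obtained from integer vectors $f$.

Choose one leaf in each tree. Let $f$ be 1 on all nodes that are prefixes of chosen leaves, and 0 elsewhere. We call $\Phi f$ a *spike*.

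**Lemma 9.** *We have $\epsilon(R_K,Z_K)\le1$ and $|R_K|\le4^{K+M}$. If $K\le2\ell M$, every spike has distance at least $L-1$ from $Z_K$.*

*Proof.* Let $f\ge0$ have cost at most $K$, and put $F_v=\sum_{u\preceq v}f_u$. For $\theta$ uniform in $[0,1)$ define
$$g_v=\lfloor\theta+F_v\rfloor-\lfloor\theta+F_v-f_v\rfloor\ge0.$$
Then $\mathbb Eg_v=f_v$, so $\operatorname{cost}(g)\le K$ for some $\theta$. By telescoping, $(\Phi g)_w=\lfloor\theta+F_w\rfloor$, which is within 1 of $(\Phi f)_w$.

The number of integer vectors $g\ge0$ of cost at most $K$ is at most
$$\sum_{g\ge0}4^{K-\operatorname{cost}(g)}=4^K\prod_v(1-4^{-|v|})^{-1}\le4^{K+M}.$$
Here we used $(1-x)^{-1}\le4^x$ on $[0,1/2]$ and $\sum_v4^{-|v|}=M\sum_t2^{-\ell2^t}\le M$.

The coordinates of a spike at its $M$ chosen leaves sum to $LM$. For $\Phi f\in Z_K$ they sum to at most $\sum_vf_v\le K/(2\ell)\le M$. So one of these coordinates differs by at least $L-1$. ∎

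### 5.2 Methods Based on Convex Subproblems

After a slight thickening of $Z_M$, each valid inequality cuts off very few spikes.

**Lemma 10.** *Let $\ell=1$, let $b\ge1$ be an integer, and let $Z=Z_M+(b+3)B$. Let $\xi$ be the spike of independent uniformly random leaves. For every $\lambda\ne0$,*
$$\Pr\Big[\langle\lambda,\xi\rangle\ge\max_{z\in Z}\langle\lambda,z\rangle\Big]\le2^{-(2^b-1)M}.$$

*Proof.* Let $\lambda(v)$ and $|\lambda|(v)$ be the sums of $\lambda_w$ and $|\lambda_w|$ over the leaves $w\succeq v$. Since $\langle\lambda,\Phi f\rangle=\sum_vf_v\lambda(v)$, the maximum equals
$$M\theta+(b+3)\|\lambda\|_1,\qquad\theta=\max\{0,\ \max_v\lambda(v)/|v|\}.$$
If $\theta=0$, then $\langle\lambda,\xi\rangle\le0$ and the event is empty. Otherwise scale $\lambda$ so that $\theta=1$.

Fix a tree. Let $\eta$ be the sum of $|\lambda_w|$ over its leaves, and let $v_1,\dots,v_L$ be its random path. Put $\beta=2^b$ and
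$$D=\sum_t\lambda(v_t)-(b+3)\eta.$$
We claim that $\mathbb E\,2^{\beta D}\le2$. This is clear for $\eta=0$, so assume $\eta>0$.

Let $t_0$ be the least positive integer with $2^{t_0}\ge2\beta\eta$. For $t<t_0$ we use $\lambda(v_t)\le\min\{2^t,\eta\}$. The levels with $2^t\le\eta$ contribute at most $2\eta$, and at most $b+1$ levels satisfy $\eta<2^t<2\beta\eta$. Hence
$$D\le\eta\sum_{t\ge t_0}U_t,\qquad U_t=|\lambda|(v_t)/\eta,$$
where $U_t=0$ for $t>L$. The $U_t$ lie in $[0,1]$, do not increase with $t$, and satisfy $\mathbb EU_t\le2^{-2^t}$.

For $x\in[0,1]$, let $\nu(x)$ be the number of $t\ge t_0$ with $U_t>x$. Then $\int_0^1\nu=\sum_{t\ge t_0}U_t$, and the set $\{\nu\ge j\}$ has measure $U_{t_0+j-1}$. Jensen's inequality gives
$$2^{\beta D}\le\int_0^12^{\beta\eta\nu(x)}dx\le1+\sum_{j\ge1}2^{\beta\eta j}U_{t_0+j-1}.$$
Now $\beta\eta j-2^{t_0+j-1}\le j2^{t_0-1}-j2^{t_0}\le-j$. Taking expectations proves the claim.

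The event in the lemma says that the $M$ independent variables $D$, one for each tree, sum to at least $M$. By Markov's inequality its probability is at most $2^M2^{-\beta M}$. ∎

A *subproblem method* is a possibly randomized algorithm that learns about $Y$ only by posing problems
$$\min\{\psi(y):y\in Y\cap Q\},$$
with $Q$ closed and convex and $\psi:\mathbb R^p\to\mathbb R$ convex. It receives an arbitrary optimal point or a report of infeasibility. All other computation is free. Weighted sums, $\varepsilon$-constraint problems, ray shooting and the systems (3) are of this form. As in [7], we obtain a lower bound by hiding one distant point.

**Theorem 11.** *For all integers $b,c\ge1$ there are a flat MOLP with $17bc\le\log\log p\le17bc+1$ and a $\delta>0$ with the following properties.*

*(a) Every $\delta$-uniform subset of $Y_N$ has at most $p^4$ points.*

*(b) Every subproblem method that solves Rep($c$) with probability at least $2/3$ on each flat MOLP with $p$ objectives poses, in expectation, at least $\frac1{36}\,p^{(2^b-1)/2}$ subproblems on this instance.*

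*Proof.* Take $L=17bc$, $M=2^L$, $\delta=2b+9$ and the polytope $Z$ of Lemma 10. Then $p=M2^M+1$ lies between $2^M$ and $4^M$. Lemma 9 gives $\epsilon(R_M,Z)\le b+4<\delta/2$ and $|R_M|\le16^M\le p^4$. So (a) follows from (1).

For a spike $\xi$, let $Z^\xi=\operatorname{conv}(Z\cup\{\xi\})$. The distance from $\xi$ to $Z$ is at least $L-b-4\ge12bc>c\delta$. Thus no subset of $Z$ is a correct output for $Z^\xi$.

Fix a subproblem and its answer for $Z$. Let $G$ be the set of points of $Q$ whose value is strictly better than the optimum, with $G=Q$ if the subproblem is infeasible. We regard $G$ as a subset of $\mathbb R^d$ by intersecting it with the hyperplane. The answer remains valid for $Z^\xi$ if $G\cap Z^\xi=\emptyset$.

The set $G$ is convex and disjoint from $Z$. If it is nonempty, there is $\lambda\ne0$ with
$$\langle\lambda,g\rangle\ge h:=\max_{z\in Z}\langle\lambda,z\rangle\quad\text{for all }g\in G.$$
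If $\langle\lambda,\xi\rangle<h$, then $\langle\lambda,\cdot\rangle<h$ on $Z^\xi\setminus Z$, and $G$ misses $Z^\xi$. By Lemma 10, the answer is invalid for a random spike with probability at most $\pi=2^{-(2^b-1)M}$.

Let $N$ be the expected number of subproblems on $Z$. With probability at least $5/6-1/3=1/2$, the method poses at most $6N$ subproblems and returns a subset of $Z$. On $Z^\xi$, give the answer for $Z$ whenever it is valid. The run on $Z$ is independent of $\xi$, so the failure probability on $Z^\xi$, averaged over $\xi$, is at least $1/2-6N\pi$. This must be at most $1/3$. Hence $N\ge1/(36\pi)$, and $2^M\ge\sqrt p$ gives (b). ∎

Taking $b=\lceil\log a\rceil+4$ and letting $c$ grow, we see that a method with $O((p+|R|)^a)$ subproblems has ratio $\Omega(\log\log p/\log a)$ for infinitely many $p$.

### 5.3 Arbitrary Algorithms

A general algorithm can read the constraints, so the spike must now be hidden in an explicit linear programme. We let it encode a satisfying assignment.

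A 3-CNF formula with $n$ clauses is *$\gamma$-far* if every assignment violates at least $\gamma n$ clauses. The *gap problem* is to distinguish satisfiable from $\gamma$-far formulas. We use two standard hypotheses, in the form given in [12].

- Gap-ETH [11, 16] asserts that, for some $\gamma,\zeta>0$, the gap problem cannot be solved in time $O(2^{\zeta n})$.
- The weaker exponential time hypothesis (ETH) asserts the same for ordinary 3-SAT. The quasi-linear PCP theorem ([10], see [12, Theorem 6]) reduces 3-SAT to the gap problem with $n(\log n)^{O(1)}$ clauses. So ETH excludes time $O(2^{n/\log^An})$ for the gap problem, for some $\gamma,A>0$.

By repeating literals and clauses, and adjusting the constants, we may assume that $\gamma$ is rational, each clause has three literals, and $n=16^L$ with $L\ge4$.

The reduction uses three familiar tools: large blocks of clauses [1, 12], the Sherali–Adams relaxation [22], and rounding after conditioning on a random sample [4].

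**Blocks of Clauses.** Put $q=4^L$ and $m=8^L$, and index the clauses by $\mathbb F_q^2$. Fix sets $W_1\subset\dots\subset W_L\subset\mathbb F_q$ with $|W_t|=2^t$. For $\tau\in\mathbb F_q$ define the blocks
$$S_{\tau,t}=\{(x_1,x_2):x_1+\tau x_2\in W_t\}.$$
Then $|S_{\tau,t}|=q2^t\le m$. For $\tau\ne\tau'$ the two linear forms are independent, so
$$|S_{\tau,t}\cap S_{\tau',t'}|=|S_{\tau,t}|\,|S_{\tau',t'}|/n. \tag{5}$$

Use the trees of Section 5.1 with $M=q$ and $\ell=3q$. Order $S_{\tau,L}$ so that each $S_{\tau,t}$ is an initial segment. A node of level $t$ in tree $\tau$ has length $3|S_{\tau,t}|$. We read it as a list of truth values for the three literals of each clause in $S_{\tau,t}$, and call it a node of this block. An assignment to the variables of a block *selects* exactly one of its nodes.

**Local Solutions.** A local solution $\mu$ specifies, for each set $J$ of at most $2m$ clauses, a probability distribution $\mu_J$ on the assignments to the variables of $J$ that satisfy $J$. Any two of these distributions must have the same marginal on their common variables. Local solutions are described by a linear system of size $2^{O(m\log n)}$.

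For a node $v$ of a block $S$, let $\mu_v$ be the probability that $\mu_S$ selects $v$. By consistency, $\mu_v$ is the sum of the values at the children of $v$, if $v$ is not a leaf. We write $\Phi\mu$ for the image of the vector $(\mu_v)$. Call $v$ *heavy* if $\mu_v\ge1/L$. Each block has at most $L$ heavy nodes.

The next lemma bounds all levels at once. A separate bound for each level would lose a factor $L$ and would not give the exact threshold.

**Lemma 12.** *If the formula is $\gamma$-far, every local solution satisfies*
$$\sum_{v\text{ heavy}}|v|\,\mu_v\le36n/\gamma.$$

*Proof. Step 1: a random assignment.* Draw clauses $j_1,\dots,j_m$ independently and uniformly, and draw $\sigma$ from $\mu_{\{j_1,\dots,j_m\}}$. Call this sample $\omega$. For any set $J$ of at most $m$ clauses, we can *extend $\omega$ to $J$* by drawing from $\mu_{\{j_1,\dots,j_m\}\cup J}$ conditioned on $\sigma$.

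By consistency, the conditional distribution of a variable is the same for all $J$ in which it occurs. Give each variable its more likely value, breaking ties by a fixed rule. Let $V_\omega$ be the set of clauses violated by this assignment. Then $|V_\omega|\ge\gamma n$.

If $j\in V_\omega$ and we extend $\omega$ to $\{j\}$, no triple of values for the literals of $j$ has probability above $1/2$. Such a triple would satisfy $j$ and would agree with the assignment just defined.

Call a block $S$ *deficient* for $\omega$ if $|S\cap V_\omega|<\gamma|S|/2$.

*Step 2: deficient blocks have small total size.* Fix $\omega$ and let $\vartheta=|V_\omega|/n\ge\gamma$. In each tree $\tau$ that has a deficient block, let $S_\tau$ be the largest one. Consider the vectors
$$g_\tau=\mathbf 1_{S_\tau}-\frac{|S_\tau|}{n}\mathbf 1\in\mathbb R^n.$$
They are pairwise orthogonal by (5). Moreover $0<\|g_\tau\|_2^2\le|S_\tau|$ and $\langle g_\tau,\mathbf 1_{V_\omega}\rangle\le-\vartheta|S_\tau|/2$. Bessel's inequality gives $\sum_\tau\vartheta^2|S_\tau|/4\le\vartheta n$. Block sizes double from level to level, so
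$$\sum_{S\text{ deficient}}|S|\le2\sum_\tau|S_\tau|\le8n/\gamma. \tag{6}$$

*Step 3: other blocks rarely agree with a fixed node.* Let $v$ be a node of a block $S$. Call an index $i$ a mismatch if $j_i\in S$ and the drawn assignment differs from $v$ on clause $j_i$. Let $A_v$ be the event that none of $1,\dots,m$ is a mismatch.

Draw another independent uniform clause $j_0$ and extend $\omega$ to it. The resulting assignment is drawn from $\mu_{\{j_0,\dots,j_m\}}$, so the experiment is symmetric in the $m+1$ indices. The events "$i$ is the only mismatch" are disjoint and equally likely. Hence
$$\Pr[A_v\text{ and }0\text{ is a mismatch}]\le1/m.$$
By Step 1, the probability given $\omega$ that $0$ is a mismatch is at least $|S\cap V_\omega|/(2n)$. Therefore
$$\Pr[A_v\text{ and }S\text{ is not deficient}]\le\frac{4n}{\gamma m|S|}. \tag{7}$$

*Step 4: summation.* Now extend $\omega$ to $S$. The result selects $v$ with probability $\mu_v$. Selecting $v$ implies $A_v$, and only one node of $S$ is selected. So (7) gives
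$$\sum_{v\text{ heavy node of }S}\mu_v\le\Pr[S\text{ is deficient}]+\frac{4nL}{\gamma m|S|}.$$
Multiply by $3|S|$ and sum over the $qL$ blocks. By (6) and $qL^2\le m$, the result is at most $24n/\gamma+12n/\gamma$. ∎

**Proposition 13.** *Let $b$ be an integer with $\log(6/\gamma)\le b\le L/2$. In time $2^{O(n/2^b)}$ one can construct from the formula a flat MOLP with $3L\le\log\log p\le3L+2$ and a representation $R^0$ of $Y_N$ such that*

- *$\epsilon(R^0,Y_N)\ge L-1$ if the formula is satisfiable;*
- *$\epsilon(R^0,Y_N)\le b+2$ if the formula is $\gamma$-far.*

*The implied constant depends only on $\gamma$.*

*Proof.* Let $K=36n/(\gamma2^b)$, so that $K\le6n=2\ell M$. Take
$$Z=\operatorname{conv}\big(Z_K\cup\{\Phi\mu:\mu\text{ a local solution}\}\big),\qquad R^0=R_K.$$
Here $p=q2^{3m}+1$, which gives the bounds on $\log\log p$.

To write $Z$ as a linear image, use variables $\alpha\in[0,1]$, $f\ge0$ and $\mu'$. Require $\operatorname{cost}(f)\le(1-\alpha)K$, and impose on $\mu'$ the conditions for a local solution with total masses $\alpha$ in place of 1. Then $Z$ is the image of this polytope under $\Phi(f+\mu')$. This remains true if there is no local solution, since then $\alpha=0$.

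The system has size $2^{O(n^{3/4}\log n)}$. The at most $4^{K+q}$ integer vectors defining $R_K$ can be listed by backtracking. Since $2^b\le n^{1/8}$, the time bound follows.

A satisfying assignment gives a local solution for which $\Phi\mu$ is a spike. Lemma 9 yields the first assertion.

Now let the formula be $\gamma$-far and let $\mu$ be a local solution. We move the heavy mass up by $b$ levels. For $v$ of level $t\le L-b$, let $f_v$ be the sum of $\mu_w$ over the heavy nodes $w\succeq v$ of level $t+b$. Put $f_v=0$ at the other levels. By Lemma 12,
$$\operatorname{cost}(f)\le2^{-b}\cdot36n/\gamma=K.$$

Along a path $v_1,\dots,v_L$ we have $f_{v_t}\le\mu_{v_t}$ for all $t$, and $f_{v_t}\ge\mu_{v_{t+b}}-1/L$ for $t\le L-b$. Since every $\mu_v\le1$, it follows that
$$0\le\sum_t\mu_{v_t}-\sum_tf_{v_t}\le b+1.$$
Thus $\Phi\mu$ lies in the convex set $Z_K+(b+1)B$, and so does all of $Z$. Lemma 9 gives $\epsilon(R_K,Z)\le b+2$. ∎

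We arrive at the main result.

**Theorem 14.** *There is a constant $\kappa>0$ such that the following hold for both Rep($c$) and Cov($c$), even on flat MOLPs with sufficiently large $p$.*

*(a) Assume Gap-ETH. For every constant $a\ge2$, no algorithm with running time $O((s+|R|)^a)$ achieves*
$$c=\kappa\,\frac{\log\log p}{\log a}.$$
*In particular, no output-polynomial algorithm achieves $c=o(\log\log p)$.*

*(b) Assume ETH. No output-polynomial algorithm achieves $c=\kappa\log\log p/\log\log\log p$. No constant ratio $c$ is achievable in time $O((s+|R|)^a)$ with $a=(\log p)^{\kappa/c}$.*

*Proof.* Suppose an algorithm has ratio $c$ and exponent $a$. Let $b\ge\log(6/\gamma)$ be an integer with $12bc\le L$. We first show that the gap problem can then be decided in time
$$2^{O(an/2^b)}. \tag{8}$$
Construct the instance of Proposition 13.

For Cov($c$), the estimate for $R^0$ is at least $L-1$ if the formula is satisfiable. It is at most $c(b+2)<L-1$ if the formula is $\gamma$-far.

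For Rep($c$), take $\delta=2b+5$ and run the algorithm for the time allowed for $|R^0|$ output points. If the formula is $\gamma$-far, the algorithm finishes by (1), and every output point is within $b+2$ of $R^0$. If the formula is satisfiable and the algorithm finishes, some output point has distance at least
$$L-1-c\delta\ge5bc-1>b+2$$
from $R^0$. This proves (8).

For (a), take $b=\lceil\log a\rceil+b_0$. Choose the constant $b_0\ge\log(6/\gamma)$, independently of $a$, so large that (8) is $O(2^{\zeta n})$. Then $b\le(b_0+2)\log a$ and $c\le\kappa(3L+2)/\log a$. So $12bc\le L$ for small $\kappa$, contradicting Gap-ETH.

For the first part of (b), take $b=\lceil(A+1)\log\log n\rceil=O(\log L)$. Again $12bc\le L$ for small $\kappa$, and (8) is $2^{O(n/\log^{A+1}n)}$.

For the second part, take $b=\lfloor L/(12c)\rfloor$ and $\kappa\le1/100$. Then $a\le2^{4\kappa L/c}$, so $a/2^b=n^{-\Omega(1)}$. In both cases (8) contradicts ETH. ∎

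## 6 Conclusion

We have studied the cost of uniform representations when the number of objectives grows. For known faces and for unobstructed MOLPs, adaptively chosen points give a Chebyshev ratio of $O(\log\log p)$ in output-polynomial time. For arbitrary MOLPs the same holds with approximately weakly nondominated points. The order $\log\log p$ is optimal already for one face, unconditionally for subproblem methods and under Gap-ETH for all algorithms. Under Gap-ETH it is also the threshold for measuring the coverage error.

These are worst-case results, and we have not tested the method numerically. It remains open whether ETH alone gives the exact threshold, and whether the factor $\log\log p$ in Corollary 8 is needed.
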